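# A polynomial primal simplex algorithm for column generation with a perturbed right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study master problems with $m$ rows and $n$ columns, where $n$ may be exponential in $m$. They are written with a nonnegative matrix of unit column sums and started from an artificial basis. Only the right-hand side is perturbed, by exponential noise of relative size $\sigma$. Under a randomized linear fractional pricing rule, the primal simplex algorithm solves the perturbed problem exactly in $O(m^3\ln n/\sigma)$ expected pivots, whatever the matrix and the costs. Convergence is super-geometric: the expected number of pivots needed to certify an accuracy $\varepsilon$ grows at most like $\sqrt{\ln(1/\varepsilon)}$. Between pivots, the algorithm stores one basis and $m+1$ numbers. Its pricing step must sum and sample exponentially weighted columns, which takes polynomially many real operations when the columns are the paths of an acyclic network.

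*Keywords:* Column generation, Primal simplex algorithm, Degeneracy, Linear fractional pricing, Smoothed analysis

## 1. Introduction

Let the *master problem* (*MP*) be

$$z^\star:=\min\ \mathbf c^\intercal\boldsymbol\lambda\quad\text{s.t.}\quad \mathbf A\boldsymbol\lambda=\mathbf b\ \ [\boldsymbol\pi],\quad \boldsymbol\lambda\ge\mathbf 0, \tag{1}$$

with $\mathbf A=[\mathbf a_j]\in\mathbb R^{m\times n}$ and $n>m\ge2$. We work under three assumptions.

- **(A1)** $\mathbf A\ge\mathbf 0$, every column sums to one, and the first $m$ columns, indexed by $I$, form the identity matrix.
- **(A2)** Every other column has a negative reduced cost at the basis $I$, say $-C\le c_j-\mathbf c_I^\intercal\mathbf a_j\le-c_0<0$.
- **(A3)** $\mathbf b=\mathbf b^0+\sigma\boldsymbol\xi$, where $\mathbf b^0\ge\mathbf 0$, $\mathbf 1^\intercal\mathbf b^0=m$, $0<\sigma\le1$, and the $\xi_i$ are independent exponential variables of mean one. The data $\mathbf A,\mathbf c,\mathbf b^0$ are fixed before $\boldsymbol\xi$ is drawn.

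The first two assumptions describe a normal form. The columns in $I$ are the usual artificial ones, and (A2) holds once their cost is large enough. For a nonnegative matrix, (A1) is obtained by scaling the columns. More generally, if the feasible region is nonempty and bounded, some $\mathbf p$ satisfies $\mathbf p^\intercal\mathbf a_j>0$ for all $j$. Scale the columns so that $\mathbf p^\intercal\mathbf a_j=1$, and recombine the rows using $m$ independent vectors that are close to $\mathbf p/m$ and sum to $\mathbf p$. Assumption (A3), imposed on this normal form, is a random version of the classical remedy for degeneracy [6].

**Notation.** Bold symbols are vectors and matrices. For a basis $B$, we write $\boldsymbol\pi^\intercal:=\mathbf c_B^\intercal\mathbf A_B^{-1}$ and $\bar c_j:=c_j-\boldsymbol\pi^\intercal\mathbf a_j$. All feasible solutions have the same sum $s:=\mathbf 1^\intercal\boldsymbol\lambda=\mathbf 1^\intercal\mathbf b$, and $\mathbb E s\le2m$. Each symbol $E_j$ denotes a fresh exponential variable of mean one.

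Bouarab, Desaulniers, Desrosiers and Gauthier [5] solve master problems through linear fractional approximations with strictly decreasing costs and super-geometric convergence. Each approximation, however, is a linear program as large as the *MP*. Similarly, the improved primal simplex algorithm [9] avoids degenerate pivots by solving auxiliary linear programs. We ask whether such guarantees are possible when an iteration is just one generated column and one pivot, as in the method of Gilmore and Gomory [11].

Under (A1)–(A3), they are. We give a pricing rule with three properties.

1. It reaches an optimal basis in $O(m^3\ln n/\sigma)$ expected pivots. The bound involves neither the costs nor any condition number of $\mathbf A$ (Theorem 1).
2. For $\varepsilon\le c_0$, it certifies a gap of at most $\varepsilon s$ in $O(m^{3/2}\sqrt{\Lambda\ln n/\sigma})$ expected pivots, where $\Lambda=O(\ln(mC\ln n/(\sigma\varepsilon)))$ (Theorem 2).
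3. It can be executed without listing the columns, given an oracle that also sums and samples them with exponential weights (Theorem 3).

For set partitioning, $\ln n=O(m)$, so the first bound is polynomial in the number of rows and $1/\sigma$.

The closest earlier bounds perturb far more of the data. Smoothed analysis began with Spielman and Teng [18]. Applied to the dual of (1), the bound of Bach and Huiberts [3] is $O(\sigma^{-1/2}m^{11/4}\ln^{7/4}n)$, but it requires independent noise on every entry of $\mathbf A$ and $\mathbf c$. Kelner and Spielman [13] and Bach, Black, Huiberts and Kafer [2] leave the matrix intact and perturb every inequality. On (1), their bounds are polynomial in $n$. On its dual, they perturb the $n$ costs independently, which destroys the structure that pricing relies on. Here only $m$ input numbers change.

Without perturbation, known polynomial bounds require well-conditioned matrices [8], basic solutions with no small positive entries [14], or special polytopes [17]. Parametric rules such as ours can be exponential in general [4]. Sampling all the columns in advance [1] gives approximation guarantees and does not bound pivots.

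Our analysis follows the parametric path of Gass and Saaty [10]. Deriving long steps from exponential noise is an idea of [13], also used in [2]. The balancing argument in Theorem 2 is modeled on the trade-off between lengths and angles in [12,3]. The new ingredient is a law for the auxiliary objective that can be forgotten after each pivot, and under which the total intensity of all $n$ columns has mean $m+1$ at a pivot.

The results concern the perturbed problem and are polynomial in $1/\sigma$, not in $\ln(1/\sigma)$. The final dual solution is nevertheless exactly feasible for the unperturbed dual. We do not know whether an ordinary minimization oracle suffices to execute the rule.

Section 2 describes the algorithm and its basic properties. Section 3 proves the two convergence bounds. Section 4 treats implicit columns and two special cases.

## 2. The pivoting scheme

Almost surely, $\mathbf b$ lies in no subspace spanned by $m-1$ columns. We assume this throughout, so every feasible basis is nondegenerate.

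### 2.1. Linear fractional pricing

A *state* $(B,\mathbf w_B,\beta)$ consists of a feasible basis, a real *weight* for each basic column, and a *time* $\beta$. Define

$$\boldsymbol\omega^\intercal:=\mathbf w_B^\intercal\mathbf A_B^{-1},\qquad x_j(t):=\boldsymbol\omega^\intercal\mathbf a_j-t\,\bar c_j,\qquad Z(t):=\sum_{j=1}^n e^{x_j(t)}. \tag{2}$$

Note that $x_j(t)=w_j$ for $j\in B$.

**Algorithm.**

0. Set $B:=I$, $\beta:=-\infty$, and $w_i:=\ln E_i$ for $i\in I$.
1. If $\bar{\mathbf c}\ge\mathbf 0$, stop.
2. For each $j$ with $\bar c_j<0$, draw $w_j:=\ln(e^{x_j(\beta)}+E_j)$, where $e^{x_j(-\infty)}=0$. Let column $k$ attain
$$t:=\min_{j:\ \bar c_j<0}\ \frac{w_j-\boldsymbol\omega^\intercal\mathbf a_j}{-\bar c_j}. \tag{3}$$
3. Pivot $k$ into the basis with the usual ratio test. Keep only the weights of the new basis, set $\beta:=t$, and return to Step 1.

This is a primal simplex algorithm for (1), and each pivot strictly decreases the cost. We call $t$ the time of the pivot. Since $w_j>x_j(\beta)$, the times strictly increase. Section 4 carries out Step 2 without enumerating columns.

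**Interpretation.** At a pivot, $\mathbf y:=\boldsymbol\omega+t\boldsymbol\pi$ satisfies $\mathbf y^\intercal\mathbf a_j=w_j+tc_j$ on $B\cup\{k\}$. Hence $\mathbf y$, the values $x_j(t)=\mathbf y^\intercal\mathbf a_j-tc_j$, and $Z(t)$ are the same for the old and the new basis. For $t>0$, put $\hat{\boldsymbol\pi}:=\mathbf y/t$. Two consecutive pivots at times $0<\beta<t$ satisfy

$$\hat{\boldsymbol\pi}^{\rm new}=\frac\beta t\,\hat{\boldsymbol\pi}^{\rm old}+\Big(1-\frac\beta t\Big)\boldsymbol\pi .$$

The rule is therefore a randomized form of dual smoothing [19,16], in which column $j$ has intensity $e^{x_j(t)}=\exp(-t(c_j-\hat{\boldsymbol\pi}^\intercal\mathbf a_j))$.

Let $\boldsymbol\lambda$ be the solution after a pivot with $t>0$, and let $z$ be its cost. Add a multiple of $\mathbf 1$ to $\hat{\boldsymbol\pi}$ so that the dual objective equals $z$, as is required in [5]. Since $z-\mathbf b^\intercal\hat{\boldsymbol\pi}=-\mathbf w_B^\intercal\boldsymbol\lambda_B/t$, the smallest reduced cost becomes

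$$\mu:=\frac1t\Big(\frac{\mathbf w_B^\intercal\boldsymbol\lambda_B}{s}-\max_j x_j(t)\Big). \tag{4}$$

Every feasible solution costs at least $z+s\mu$. This *optimality parameter* thus certifies that $z-z^\star\le-s\mu$.

### 2.2. The parametric path

For the analysis, draw all the weights once, as $w_j:=\ln E_j$, independently of $\mathbf b$. Then $\Pr(w_j>x)=\exp(-e^x)$, and $w_j$ has density $\exp(x-e^x)$.

At a basis $B$, the reduced cost of column $j$ for the objective $\mathbf w+t\mathbf c$ is $w_j-x_j(t)$. Let $T(B)$ be the closed interval of all $t$ for which these $n$ numbers are nonnegative. It depends on $\mathbf w$ but not on $\mathbf b$.

The *path* consists of the feasible bases whose interval has a nonempty interior. To each of them we attach the state $(B,\mathbf w_B,\alpha)$, where $\alpha=\alpha(B):=\inf T(B)$.

**Proposition 1.** *Fix $\mathbf b$ and any cost vector $\mathbf c$, not necessarily satisfying* (A2).

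*(a) Almost surely, the intervals of the path cover $\mathbb R$ and have disjoint interiors. Each nonoptimal basis is followed by the one obtained by pivoting in the column that attains (3), and their intervals meet at that time $t$.*

*(b) Given that $B$ is on the path and given its state, the variables $e^{w_j}-e^{x_j(\alpha)}$ with $\bar c_j<0$ are independent exponentials of mean one.*

**Proof.** (a) Given $\mathbf w_B$, the other weights are independent and continuous. So almost surely, at every basis, no nonbasic function $w_j-x_j(\cdot)$ vanishes identically and no two have a common zero.

For each $t$, some feasible basis has $t\in T(B)$, because (1) is feasible and bounded. There are finitely many intervals and they are closed, so those with a nonempty interior already cover $\mathbb R$. In the interior of $T(B)$, all nonbasic reduced costs are positive. The optimal solution is then unique, and so is its basis by nondegeneracy.

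The right endpoint of $T(B)$ is the time $t$ in (3). Pivoting in $k$ does not change the reduced costs for $\mathbf w+t\mathbf c$. At the new basis, the leaving column has a positive reduced cost for $\mathbf c$, and every other nonbasic column has a positive reduced cost for $\mathbf w+t\mathbf c$. The new interval therefore starts at $t$ and has a nonempty interior.

(b) Condition on the weights of all columns with $\bar c_j\ge0$, which include the basic ones. They determine $\mathbf w_B$, the lower bound $\alpha$ that these columns impose on $t$, and whether the columns with $\bar c_j=0$ satisfy their inequalities. If they do, $B$ is on the path exactly when $w_j>x_j(\alpha)$ for all $j$ with $\bar c_j<0$. The claim follows because the variables $e^{w_j}$ are independent and memoryless. □

Adding a constant to all weights does not change the path, so they may be viewed as positive. A solution that is optimal at time $t>0$ then minimizes $(\mathbf c^\intercal\boldsymbol\lambda-\zeta)/\mathbf w^\intercal\boldsymbol\lambda$, where $\zeta$ is the minimum of $(\mathbf c+\mathbf w/t)^\intercal\boldsymbol\lambda$, and the optimal ratio is $-1/t$. This is the approximation problem of [5] with a random denominator. Each pivot decreases the cost, increases the denominator, and moves the ratio toward zero.

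Unlike the path, the algorithm forgets the nonbasic weights. This has no effect on the expectations that we need.

**Proposition 2.** *Assume* (A2) *and fix $\mathbf b$. For every nonnegative measurable function $F$ of two consecutive states, the expected sum of $F$ over all pivots is the same for the algorithm and for the path.*

**Proof.** Let $K$ be the transition kernel of the algorithm, equal to zero at optimal bases, and let $M_0$ be the law of its initial state. Let $M(\mathcal S)$ be the expected number of states of the path that lie in a set $\mathcal S$.

By (A2), $T(I)$ is unbounded below, so the first state of the path has law $M_0$. By Proposition 1, given that $B$ is on the path and given its state, the next state is distributed according to $K$. Summing over $B$, the expected sum of $F$ along the path is

$$\iint F(S,S')\,K(S,dS')\,M(dS).$$

In particular, $M=M_0+MK$. Costs strictly decrease, so $K^r=0$ for $r\ge n^m$. Therefore $M=\sum_{r\ge0}M_0K^r$, which is the expected occupation measure of the algorithm. □

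### 2.3. Short steps and flat pivots

In this subsection, $\mathbf c$ is again arbitrary. For an interval $J$, let $N(J)$ count the pivots of the path with time in $J$. The *step* $\theta$ of a pivot is the value taken by the entering variable.

**Proposition 3.** *The expected number of pivots with time in $J$ and step $\theta<\delta$ is at most $(m\delta/\sigma)\,\mathbb EN(J)$.*

**Proof.** By (A1) and (A3), the density $f$ of $\mathbf b$ satisfies $f(\mathbf b+\delta\mathbf a_j)\ge e^{-\delta/\sigma}f(\mathbf b)$. Fix a basis $B$ and $j\in B$. Translating $\mathbf b$ by $\delta\mathbf a_j$ adds $\delta$ to $\lambda_j$ and leaves the other basic variables unchanged. Hence

$$\Pr(B\text{ feasible},\ \lambda_j\ge\delta)\ \ge\ e^{-\delta/\sigma}\Pr(B\text{ feasible}).$$

So $B$ is feasible with some basic variable below $\delta$ with probability at most $(m\delta/\sigma)\Pr(B\text{ feasible})$.

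Now fix $\mathbf w$. The pivots with time in $J$ lead exactly to the feasible members of the family

$$\{B:\ T(B)\text{ has a nonempty interior and }\alpha(B)\in J\}.$$

This family does not depend on $\mathbf b$. Sum the previous estimate over it and average over $\mathbf w$. □

The next identities keep $n$ out of the estimates. They play the role of Clarkson's sampling lemma [7]. Fix $\mathbf b$, a feasible basis $B$, and a time $t$, and set

$$p_B(\mathbf w_B,t):=\exp\big(\mathbf 1^\intercal\mathbf w_B-Z(t)\big).$$

This is the density of $\mathbf w_B$ multiplied by the probability that $w_j\ge x_j(t)$ for all $j\notin B$. Thus $\int p_B\,d\mathbf w_B=\Pr(t\in T(B))$.

The path leaves $B$ through a column $k$ with $\bar c_k<0$ at time $t$ when $w_k=x_k(t)$ and all other nonbasic weights exceed $x_j(t)$. Since $dw_k=|\bar c_k|\,dt$, this event has density

$$|\bar c_k|\,e^{x_k(t)}\,p_B(\mathbf w_B,t)\ d\mathbf w_B\,dt. \tag{5}$$

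**Proposition 4.** *(a) For every $t$, we have $\sum_{B\ \rm feasible}\int Z(t)\,p_B\,d\mathbf w_B=m$.*

*(b) The expected sum of $Z(t)$ over the pivots with time $t\in J$ is $(m+1)\,\mathbb EN(J)$.*

**Proof.** By (A1), the entries of $\mathbf A_B^{-1}\mathbf a_j$ sum to one. Adding $h$ to every basic weight therefore adds $h$ to every $x_j(t)$ and multiplies $Z(t)$ by $e^h$. With $h=\ln r$, this substitution gives

$$\int \exp\big(\mathbf 1^\intercal\mathbf w_B-rZ(t)\big)\,d\mathbf w_B=r^{-m}\int p_B\,d\mathbf w_B\qquad(r>0).$$

Differentiating at $r=1$ yields $\int Z(t)\,p_B\,d\mathbf w_B=m\Pr(t\in T(B))$. A fixed $t$ almost surely belongs to the interval of exactly one feasible basis, which proves (a).

With the additional factor $e^{x_k(t)}$ of (5), the same substitution produces $r^{-(m+1)}$. Differentiate, integrate over $t\in J$, and sum over $B$ and $k$ to obtain (b). □

The *slope* of a pivot at time $t>0$ is

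$$\gamma:=w_k-\boldsymbol\omega^\intercal\mathbf a_k=t|\bar c_k|.$$

Let $N_g(J)$ count the pivots with time in $J$ and slope at most $g$.

**Proposition 5.** *Let $J\subseteq(0,\infty)$ be an interval and let $g>0$.*

*(a) $\mathbb EN_g(J)\le1+(e^g-1)(m+1)\,\mathbb EN(J)$.*

*(b) If $J=(t_1,t_2]$ with $t_1>0$, then $\mathbb EN_g(J)\le g\,m\ln(t_2/t_1)$.*

**Proof.** (a) Every pivot in $J$ except the first leaves a basis that was entered at a time $\alpha\in J$. Condition on such a basis being on the path and on its state.

If $\bar c_j<0$, then $\boldsymbol\omega^\intercal\mathbf a_j\le x_j(\alpha)$ because $\alpha>0$. So $j$ can enter with slope at most $g$ only if $w_j\le x_j(\alpha)+g$. By Proposition 1(b), this has probability at most $(e^g-1)e^{x_j(\alpha)}$.

The next pivot thus has slope at most $g$ with probability at most $(e^g-1)Z(\alpha)$. Since $Z(\alpha)$ is the value of $Z$ at the pivot that entered this basis, Proposition 4(b) completes the argument.

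(b) A slope of at most $g$ means $|\bar c_k|\le g/t$. The sum of (5) over such columns is at most $(g/t)Z(t)\,p_B\,d\mathbf w_B\,dt$. Apply Proposition 4(a) and integrate over $t$. □

## 3. Convergence

Let $D:=\max_jw_j-\min_jw_j$. Since $\Pr(w_i-w_j>u)=1/(1+e^u)$ for $i\ne j$, and $n\ge3$,

$$\Pr(D>u)\le n^2e^{-u},\qquad \mathbb ED\le2\ln n+1\le3\ln n. \tag{6}$$

A pivot at time $t>0$ increases $\mathbf w^\intercal\boldsymbol\lambda$ by $\theta\gamma$. For an interval $J\subseteq(0,\infty)$, let $V(J)$ be the sum of $\theta\gamma$ over the pivots in $J$. Then $V(J)\le sD$, and $s$ is independent of $D$, so

$$\mathbb EV(J)\le6m\ln n. \tag{7}$$

At most $V(J)/(\delta g)$ pivots have both $\theta\ge\delta$ and $\gamma>g$. Proposition 3 with $\delta=\sigma/(4m)$ therefore gives, for every cost vector and every $g>0$,

$$\tfrac34\,\mathbb EN(J)\ \le\ \mathbb EN_g(J)+\frac{4m}{\sigma g}\,\mathbb EV(J). \tag{8}$$

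Negative times need no separate analysis. Because $\mathbf w+t\mathbf c=\mathbf w+(-t)(-\mathbf c)$, the negative pivot times for $\mathbf c$ are the opposites of the positive pivot times for $-\mathbf c$. Almost surely, no pivot occurs at time zero.

### 3.1. Exact termination

**Theorem 1.** *Under* (A1)–(A3), *the algorithm stops at an optimal basis of (1) after at most*

$$4+768\,\frac{m^3\ln n}{\sigma}$$

*pivots in expectation over $\mathbf b$ and its own random choices.*

**Proof.** Take $g=1/(8m)$. As $m\ge2$, we have $(e^g-1)(m+1)\le1/4$. Insert Proposition 5(a) into (8). Since $N(J)\le n^m$ is bounded, we may rearrange to get

$$\mathbb EN(J)\le2+\frac{64m^2}{\sigma}\,\mathbb EV(J)\qquad\text{for every interval }J\subseteq(0,\infty). \tag{9}$$

By (7), the path has at most $2+384m^3\ln n/\sigma$ expected pivots at positive times. The same bound applied to $-\mathbf c$ covers negative times. Proposition 2 with $F=1$ transfers the total to the algorithm. □

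In particular, the cost of the artificial columns can be arbitrarily large without affecting the bound.

### 3.2. A super-geometric rate

**Theorem 2.** *Assume* (A1)–(A3), *let $0<\varepsilon\le c_0$, and set*

$$\Lambda:=\ln\frac{128\,m^3(m+2)\,C\ln n}{\sigma\varepsilon}.$$

*Stop the algorithm at optimality, or after the first pivot with $t>0$ and $\mu\ge-\varepsilon$. The final solution satisfies $z-z^\star\le\varepsilon s$, and the expected number of pivots is at most*

$$8+28\,m^{3/2}\sqrt{\frac{\Lambda\ln n}{\sigma}}.$$

**Proof.** The bound on the gap follows from (4). Call a pivot *inconclusive* if it does not have both $t>0$ and $\mu\ge-\varepsilon$. For fixed $\mathbf b$, this depends only on the new state. All pivots of the stopped algorithm, except possibly the last, are inconclusive. By Proposition 2, it suffices to count inconclusive pivots on the path and add one. Put

$$u:=(m+2)\ln n,\qquad t_1:=\frac{\sigma}{128m^3C},\qquad t_2:=\frac u\varepsilon,$$

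so that $\Lambda=\ln(t_2/t_1)$.

*Large times.* The path has at most $n^m$ pivots. By (6), the event $D>u$ thus contributes at most one to the expectation.

Suppose that $D\le u$. On the path, $x_j(t)\le w_j$ for all $j$, so (4) gives $\mu\ge-D/t$ when $t>0$. No pivot with $t\ge t_2$ is then inconclusive. By (3) and (A2), the first pivot has time at least $-D/c_0\ge-t_2$. It remains to count the pivots with $|t|\le t_2$.

*Small times.* By (A2), the costs of feasible solutions lie in an interval of length $Cs$. Moreover, $\theta\gamma$ equals $t$ times the decrease in cost. Hence $V((0,t_1])\le t_1Cs$, and (9) gives $\mathbb EN((0,t_1])\le3$.

*Intermediate times.* For $J=(t_1,t_2]$, combine (7), (8) and Proposition 5(b):

$$\tfrac34\,\mathbb EN(J)\le g\,m\Lambda+\frac{24m^2\ln n}{\sigma g}.$$

Choosing $g$ to equalize the two terms yields $\mathbb EN(J)\le14\,m^{3/2}\sqrt{\Lambda\ln n/\sigma}$.

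The last two estimates also hold for $-\mathbf c$. Adding all contributions proves the theorem. □

A geometric rate would give a pivot bound proportional to $\ln(1/\varepsilon)$. Here, for small $\varepsilon$, doubling the pivot bound roughly quadruples the number of certified digits.

## 4. Implicit columns

A *sampling oracle* takes $(\mathbf y,t)\in\mathbb R^m\times\mathbb R$ and considers the $n$ numbers $\exp(\mathbf y^\intercal\mathbf a_j-tc_j)$. On request, it returns one of the following:

- a column with the largest number, which is ordinary pricing;
- the sum of the numbers;
- a random column, drawn with probability proportional to its number.

We count real arithmetic operations, exponentials, logarithms and uniform random draws at unit cost.

Let $\Delta\ge2$ bound, over all bases, the absolute values of the entries of $\mathbf A_B^{-1}\mathbf A$ and of the ratios of two nonzero reduced costs. For rational $\mathbf A$ and $\mathbf c$, Cramer's rule makes $\ln\Delta$ polynomial in $m$ and the largest encoding length of a column with its cost.

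**Theorem 3.** *Under* (A1)–(A3), *the algorithm can be executed with*

$$O\Big(\big(m+\ln(n\Delta)\big)\,\frac{m^3\ln n}{\sigma}\Big)$$

*expected calls to a sampling oracle, plus $O(m^2)$ operations per pivot and $O(m)$ per call.*

**Proof.** Write $P:=m^3\ln n/\sigma$. Step 1 is one ordinary pricing call, which also gives $q:=\max_j(-\bar c_j)$. Step 3 is a revised simplex update.

For Step 2, we use a Poisson representation of the weights, as in [15]. Give each column with $\bar c_j<0$ a unit-rate Poisson process on $(e^{x_j(\beta)},\infty)$. Its first point has the law of $e^{w_j}$. Assign to a point $v$ of column $j$ the time $(\ln v-\boldsymbol\omega^\intercal\mathbf a_j)/|\bar c_j|$. Step 2 asks for the earliest point over all columns.

*Sampling.* Set $\tau_0:=\beta$. In round $i\ge1$, find $\tau_i>\tau_{i-1}$ such that

$$1\le Z(\tau_i)-Z(\tau_{i-1})\le2. \tag{10}$$

Draw a Poisson number of pairs $(j,v)$, with mean $Z(\tau_i)$. In each pair, the oracle draws $j$ with probability $e^{x_j(\tau_i)}/Z(\tau_i)$, and $v$ is uniform on $(0,e^{x_j(\tau_i)})$. Keep the pairs with $v>e^{x_j(\tau_{i-1})}$.

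The kept pairs necessarily have $\bar c_j<0$, and they have exactly the law of the Poisson points with times in $(\tau_{i-1},\tau_i]$. If there is one, return the earliest, with weight $\ln v$. Otherwise start the next round.

By (10), the number of kept pairs has mean at least one, so each round succeeds with probability at least $1-1/e$. Also $Z(\tau_i)\le Z(\beta)+2i$. A pivot therefore takes $O(1)$ rounds and $O(Z(\beta)+1)$ samples in expectation. Initially, $Z(-\infty)=\sum_{i\in I}e^{w_i}$ has mean $m$. Propositions 2 and 4(b) and Theorem 1 now bound the expected total number of samples by $O(mP)$.

*Finding $\tau_i$.* Put

$$\rho:=\max_{j\in B}|w_j|,\qquad U:=Z(\tau_{i-1})+2,\qquad R:=\frac\Delta q\big(m\Delta\rho+\ln(2nU)\big).$$

We have $|\boldsymbol\omega^\intercal\mathbf a_j|\le m\Delta\rho$ for all $j$. For $t\ge R$, the column attaining $q$ alone makes $Z(t)>U$. For $t\le-R$, the increasing terms of $Z$ sum to less than one, since they have $|\bar c_j|\ge q/\Delta$.

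As $Z$ is convex, the solutions of (10) form an interval between $\max(\tau_{i-1},-R)$ and $R$. Within this range, $Z$ is too small to the left of the interval and too large to its right. The interval has length at least $1/(qU)$, because $Z'\le qZ$. Bisection thus succeeds after

$$O(\ln(qRU))=O\big(\ln(n\Delta)+\ln U+\ln(2+\rho)\big)$$

evaluations of $Z$.

The terms $\ln U$ have expected total $O(mP)$, as above. By Proposition 2, the terms $\ln(2+\rho)$ can be summed along the path, where $\rho\le\rho^*:=\max_j|w_j|$ and $\Pr(\rho^*>u)\le2ne^{-u}$. With $u=(m+1)\ln n$,

$$\ln(2+\rho^*)\le\ln(2+u)+(\rho^*-u)^+,\qquad \mathbb E(\rho^*-u)^+\le2n^{-m}.$$

The path has at most $n^m$ pivots, so these terms have expected total $O(P\ln n)$. □

**Acyclic networks.** Suppose that the columns outside $I$ are the source–sink paths of an acyclic network, with $(\mathbf a_j,c_j)$ additive over the arcs. This is the usual form of pricing by dynamic programming.

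Each number $\exp(\mathbf y^\intercal\mathbf a_j-tc_j)$ is then a product over arcs. One backward pass computes, at every node, the sum or the maximum of these products over the paths to the sink. A forward walk guided by the sums samples a path. The $m$ columns in $I$ are handled directly.

With $d$ arcs, we have $n\le m+2^d$. Under (A1)–(A3) and for rational arc data, Theorem 3 therefore solves (1) exactly in an expected number of real operations that is polynomial in $m$, $d$, $1/\sigma$ and the encoding length of the data.

**Bin packing.** When columns are closed under taking subsets, the perturbation can serve as a purely internal device. Consider $m\ge2$ items with positive integer sizes, each at most the bin capacity $W$. Let $z^0\ge1$ be the value of the unperturbed Gilmore–Gomory relaxation, whose columns are the nonempty item sets that fit in a bin.

**Corollary 1.** *For every such instance and every $0<\eta\le1$, the algorithm yields a fractional cover of the items with expected cost at most $(1+\eta)z^0$ after*

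$$O\Big(m^{3/2}\,\eta^{-1/2}\sqrt{\ln n\,\ln m\,\ln(m/\eta)}\Big)$$

*expected pivots. The expected number of real operations is polynomial in $m$, $W$ and $1/\eta$.*

**Proof.** Divide the column and the unit cost of each set $S$ by $|S|$, and add artificial columns of cost 2. Then (A1) and (A2) hold with $c_0=1$ and $C=2$. Apply Theorem 2 with

$$\mathbf b^0=\mathbf 1,\qquad \sigma=\frac{\eta}{2(1+\ln m)},\qquad \varepsilon=\frac{\eta}{4m}.$$

Since $\ln n=O(m)$, we have $\Lambda=O(\ln(m/\eta))$, which gives the pivot bound.

Replace the artificial columns in the final solution by singletons. This does not increase the cost, and it gives a cover because $\mathbf b\ge\mathbf 1$. Scaling an optimal cover by $\max_ib_i$ and deleting surplus items shows that $z^\star\le(1+\sigma\max_i\xi_i)z^0$. As $\mathbb E\max_i\xi_i\le1+\ln m$, the expected cost is at most $(1+\eta/2)z^0+\eta/2\le(1+\eta)z^0$.

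Finally, the sets of a given cardinality are the paths of an acyclic network whose nodes record the current item, load and count. Their scaled columns are additive over its arcs. The union over all cardinalities has $O(m^3W)$ arcs, so Theorem 3 applies. □
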